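\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A short convergence proof\\ for a multi-cut stochastic approximation method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The single-phase max-one-cut (S-Max1C) method of Liang, Monteiro and Zhang solves stochastic convex composite optimization problems with models that are maxima of averaged stochastic cuts, and are therefore biased. This paper gives a short, self-contained proof of their main theorem, under the same assumptions and with smaller constants. The original proof controls the bias by splitting the model into its pieces and estimating a variance for each of them. We use instead that the method takes no maximum during the second half of its $I$ iterations. The bias accumulated in the first half is thus damped by a factor of at most $2/(I+1)$, and the crudest estimate of it suffices. As a by-product, the rate ${\cal O}(\sqrt{\log I/I})$ holds regardless of the number of pieces.\\

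\par{\bf Keywords.} stochastic convex composite optimization, stochastic approximation, multi-cut method, model bias.\\

{\bf AMS subject classifications.} 65K05, 90C15, 90C25, 90C60.
\end{abstract}

\section{Introduction}

The subject of this paper is the stochastic convex composite optimization (SCCO) problem
\begin{equation}\label{eq:prob}
\phi_*:=\min\left\{\phi(x):=f(x)+h(x): x\in\R^n\right\},\qquad f(x)=\Exp{F(x,\xi)},
\end{equation}
where $h$ and $F(\cdot,\xi)$ are convex, and an oracle returns values and subgradients of $F(\cdot,\xi)$, the latter with second moment at most $M^2$. Each oracle call yields a random linearization of $f$, called a cut. Stochastic approximation (SA) methods combine cuts into a model of $\phi$ and minimize the model plus a prox term. An average of cuts stays below $f$ in expectation, but a maximum of cuts need not, and this bias is the main obstacle in analyzing multi-cut methods.

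Liang, Monteiro and Zhang \cite{LMZ} proposed the single-phase max-one-cut (S-Max1C) method. It runs for $I$ iterations, starts a new running average of cuts at each iteration in a set $B\subseteq\{1,\ldots,\lfloor I/2\rfloor\}$, and uses the maximum of these averages as its model. Their main result \cite[Theorem 3.1]{LMZ} is that, for a specified stepsize, the output point $z_I^a$ and the output value $u_I$ satisfy
\begin{equation}\label{eq:LMZ}
\Exp{\phi(z_I^a)}-\phi_*\le\Exp{u_I}-\phi_*\le
\frac{2\sqrt{\log(I+1)}}{\sqrt{I+1}}\left[\sqrt{22}\,MD+2\sigma\sqrt{|B|-1}\right].
\end{equation}
Here $D$ bounds the distance from the initial point to the nearest solution $x_*$, and $\sigma^2$ is the variance of $F(x_*,\xi)$. Our goal is a simpler proof of \eqref{eq:LMZ}.

{\bf Literature Review.}
SA goes back to Robbins and Monro \cite{RM}; see \cite{NJLS} for its complexity on nonsmooth convex problems. Models that average past cuts underlie dual averaging \cite{Nes,Xiao} and the stochastic proximal bundle method of Liang, Guigues and Monteiro \cite{LGM}. Stochastic decomposition \cite{HS} takes maxima of cuts but keeps all of them below one sample average. None of these models overestimates $\phi$ in expectation.

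To our knowledge, the only earlier proof of \eqref{eq:LMZ} is that of \cite{LMZ}, which has two parts. The first compares $u_I$ with the optimal value of the last prox subproblem through a recursion adapted from \cite{LGM}. The second, which is the key technical result of \cite{LMZ}, bounds the bias (Proposition 3.4). For this, the model recursion is solved in closed form as a maximum of $|B|$ averages (Lemma 3.2), each average is majorized by an auxiliary random function whose variance is estimated (Lemmas 3.3 and A.1), and a recentered maximal inequality is applied (Lemma A.2).

{\bf Contributions.}
We replace the whole second part by an argument of a few lines (Lemma~\ref{lem:bias}). It works directly with the model recursion, and needs neither the individual averages, nor their variances, nor the recentering. For the first part we keep the recursion of \cite{LGM,LMZ} and prove it in condensed form (Lemma~\ref{lem:gap}). No result of these papers is used as a black box.

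The shorter proof also gives more. For the same method and stepsize, the right-hand side of \eqref{eq:LMZ} improves to
\begin{equation}\label{eq:new}
\frac{6MD\sqrt{\log(I+1)}+\sqrt2\,\kappa\sigma}{\sqrt{I+1}},
\qquad\text{where }\ \kappa:=\min\{1,|B|-1\}.
\end{equation}
Hence the condition $|B|={\cal O}(\log I)$, under which \cite{LMZ} obtains a nearly optimal rate, can be dropped.

{\bf Organization of the paper.}
Subsection~\ref{subsec:not} fixes notation. Section~\ref{sec:method} gives the assumptions, the method, and the idea of the proof. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:multi} deduces the multi-phase result of \cite{LMZ}, and Section~\ref{sec:conc} records two extensions. Appendix~\ref{app} contains a routine integrability check.

\subsection{Basic definitions and notation}\label{subsec:not}

We write $\inner{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\log$ for the natural logarithm. For a convex function $\psi$, the set where it is finite is $\dom\psi$, and its subdifferential is $\partial\psi$. Oracles are taken to be jointly measurable, and relations between random variables hold almost surely.

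\section{The Max-one-cut Method}\label{sec:method}

This section has three subsections. The first two recall the setting and the method of \cite{LMZ}, and the third explains the observation behind our proof.

\subsection{Assumptions on the SCCO problem}

We work under the hypotheses of \cite{LMZ}:
\begin{itemize}
\item[(A1)] $f$ and $h$ are proper, closed and convex, and $\dom h\subseteq\dom f$;
\item[(A2)] for almost every $\xi$, the function $F(\cdot,\xi):\dom h\to\R$ is convex and an oracle returns $F(x,\xi)$ and $s(x,\xi)\in\partial F(x,\xi)$ at any $x\in\dom h$; moreover, $f(x)=\Exp{F(x,\xi)}$ on $\dom h$;
\item[(A3)] $\Exp{\|s(x,\xi)\|^2}\le M^2<\infty$ for every $x\in\dom h$;
\item[(A4)] problem \eqref{eq:prob} has an optimal solution.
\end{itemize}
Fix any optimal solution $x_*$ (in \cite{LMZ}, the one nearest to the initial point $z_0$), and let
\[
\Phi(\cdot,\xi):=F(\cdot,\xi)+h(\cdot),\qquad
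\sigma^2:=\Exp{(\Phi(x_*,\xi)-\phi_*)^2},\qquad d_0:=\|z_0-x_*\|.
\]
Taking expectations in $F(y,\xi)-F(x,\xi)\le\|s(y,\xi)\|\,\|y-x\|$ shows that
\begin{equation}\label{eq:lip}
f(y)-f(x)\le M\|y-x\|\qquad\forall x,y\in\dom h.
\end{equation}

\subsection{Description of S-Max1C}

The method below is Algorithm 2 of \cite{LMZ}. It uses independent samples $\xi_0,\ldots,\xi_I$ of $\xi$, and we abbreviate $s_j:=s(z_j,\xi_j)$.

\begin{algorithm}[H]
\caption{S-Max1C}
\begin{algorithmic}
\STATE {\bf Input:} $\lam>0$, integer $I\ge2$, set $B$ with $\{1\}\subseteq B\subseteq\{1,\ldots,\lfloor I/2\rfloor\}$, and $z_0\in\dom h$.
\STATE {\bf 0.} Put $j=1$ and
\begin{equation}\label{eq:beta}
\tau=\frac{\log(I+1)}{I+1},\qquad \beta=\frac{1-\tau}{1+\tau};
\end{equation}
\STATE {\bf 1.} Form $\ell_j(\cdot)=F(z_{j-1},\xi_{j-1})+\inner{s_{j-1}}{\cdot-z_{j-1}}+h(\cdot)$ and
\begin{equation}\label{eq:model}
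\Gamma_j=\begin{cases}
\ell_1,&\text{if } j=1,\\
(1-\beta)\ell_j+\beta\max\{\Gamma_{j-1},\ell_j\},&\text{if } j\in B\setminus\{1\},\\
(1-\beta)\ell_j+\beta\Gamma_{j-1},&\text{if } j\notin B;
\end{cases}
\end{equation}
\STATE {\bf 2.} Find
\[
z_j=\argmin_{u\in\R^n}\Big\{\Gamma_j^\lam(u):=\Gamma_j(u)+\frac1{2\lam}\|u-z_0\|^2\Big\}
\]
and put
\begin{equation}\label{eq:avg}
(z_j^a,u_j)=\begin{cases}
\big(z_1,\Phi(z_1,\xi_1)\big),&\text{if } j=1,\\
(1-\beta)\big(z_j,\Phi(z_j,\xi_j)\big)+\beta\,(z_{j-1}^a,u_{j-1}),&\text{if } j\ge2;
\end{cases}
\end{equation}
\STATE {\bf 3.} If $j<I$, increase $j$ by one and return to Step 1.
\STATE {\bf Output:} $(z_I,z_I^a,u_I)$.
\end{algorithmic}
\end{algorithm}

Three facts follow directly from this description. First, $z_j$ is determined by $\xi_0,\ldots,\xi_{j-1}$ and so is independent of $\xi_j$, which gives
\begin{equation}\label{eq:indep}
\Exp{F(z_j,\xi_j)}=\Exp{f(z_j)},\qquad \Exp{\|s_j\|^2}\le M^2\qquad\forall j=0,\ldots,I.
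\end{equation}
(The finiteness of the expectations we use, implicit in \cite{LMZ}, is checked in Appendix~\ref{app}.) Second, $\Gamma_j^\lam$ is $\lam^{-1}$-strongly convex, so
\begin{equation}\label{eq:strong}
\Gamma_j^\lam(u)\ge\Gamma_j^\lam(z_j)+\frac1{2\lam}\|u-z_j\|^2\qquad\forall u\in\R^n.
\end{equation}
Third, $1/(I+1)\le\tau\le1/2$ and $-\log\beta=2(\tau+\tau^3/3+\cdots)\ge2\tau$, so
\begin{equation}\label{eq:const}
\beta^{I/2}\le e^{-\tau I}=\frac{e^\tau}{I+1}\le\frac2{I+1}\le2\tau,
\qquad \frac{1-\beta}{\beta}=\frac{2\tau}{1-\tau}\le4\tau.
\end{equation}

\subsection{Motivation for the proof}

Let $m:=\max B\le I/2$. After iteration $m$ only the last case of \eqref{eq:model} occurs, so $\Gamma_I$ is the convex combination
\begin{equation}\label{eq:split}
\Gamma_I=\beta^{I-m}\,\Gamma_m+(1-\beta)\sum_{j=m+1}^I\beta^{I-j}\ell_j .
\end{equation}
The sum is shared by all $|B|$ pieces of $\Gamma_I$. It enters the variance of every piece in \cite{LMZ}, yet it creates no upward bias, because it lies outside the maximum. Every maximum sits inside $\Gamma_m$, whose weight is at most $2/(I+1)$. We can therefore afford to bound $\Gamma_m$ by the maximum of \emph{all} the first $m$ cuts, at the price of a bias ${\cal O}(\sigma\sqrt m)$. This standard estimate appears in \cite[Lemma A.4]{LMZ}, where it is the reason for avoiding such a maximum. Combined with \eqref{eq:split}, it is all that we need.

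\section{Convergence of S-Max1C}\label{sec:main}

This section states the main theorem and proves it from two lemmas.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A4) hold and $\sigma<\infty$, and let $\kappa=\min\{1,|B|-1\}$. For any input $(\lam,I,B,z_0)$ of S-Max1C, the following statements hold:
\begin{itemize}
\item[a)] the output satisfies
\begin{equation}\label{eq:main}
\Exp{\phi(z_I^a)}-\phi_*\le\Exp{u_I}-\phi_*\le
12\lam M^2\tau+\frac{d_0^2-\Exp{\|z_I-x_*\|^2}}{2\lam}+\frac{\sqrt2\,\kappa\sigma}{\sqrt{I+1}};
\end{equation}
\item[b)] if, for some $D\ge d_0$, the stepsize is
\[
\lam=\frac{D\sqrt{I+1}}{2M\sqrt{22\log(I+1)}},
\]
then the right-hand side of \eqref{eq:main} is at most \eqref{eq:new}, and in particular \eqref{eq:LMZ} holds.
\end{itemize}
\end{theorem}

The stepsize in b) is the one prescribed in \cite{LMZ}, so b) contains \cite[Theorem 3.1]{LMZ} for every admissible $I$ and $B$. The first lemma, which bounds the bias, is the new step.

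\begin{lemma}\label{lem:bias}
With $m=\max B$, we have $\Exp{\Gamma_I(x_*)}-\phi_*\le\kappa\sigma\sqrt m\,\beta^{I-m}$.
\end{lemma}

\begin{proof}
The variables $e_j:=\Phi(x_*,\xi_{j-1})-\phi_*$ have mean $0$ and variance $\sigma^2$, and $\ell_j(x_*)\le\phi_*+e_j$ by the subgradient inequality. By \eqref{eq:model}, $\Gamma_j\le\max\{\Gamma_{j-1},\ell_j\}$ for $j\ge2$, and so $\Gamma_m\le\max_{j\le m}\ell_j$. Hence
\[
\Exp{\Gamma_I(x_*)}-\phi_*
\overset{\eqref{eq:split}}{\le}\beta^{I-m}\big(\Exp{\Gamma_m(x_*)}-\phi_*\big)
\le\beta^{I-m}\,\Exp{\max_{j\le m}e_j}.
\]
The last expectation is at most $\Exp{(e_1^2+\cdots+e_m^2)^{1/2}}\le\sigma\sqrt m$ by Jensen's inequality. If $\kappa=0$, then $m=1$ and it equals $\Exp{e_1}=0$.
\end{proof}

The second lemma follows the argument of \cite[Lemmas 5.2 and 5.3]{LGM} and \cite[Section 5]{LMZ}.

\begin{lemma}\label{lem:gap}
Let $t_j:=\Exp{u_j-\Gamma_j^\lam(z_j)}$. Then $t_I\le12\lam M^2\tau$.
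\end{lemma}

\begin{proof}
Write $r_j:=\|z_j-z_{j-1}\|$. For any $j\ge1$ and $\eta>0$,
\begin{align}
\Exp{\Phi(z_j,\xi_j)-\ell_j(z_j)-\frac{r_j^2}{2\eta}}
&\overset{\eqref{eq:indep}}{=}\Exp{f(z_j)-f(z_{j-1})-\inner{s_{j-1}}{z_j-z_{j-1}}-\frac{r_j^2}{2\eta}}\nonumber\\
&\overset{\eqref{eq:lip}}{\le}\Exp{(M+\|s_{j-1}\|)\,r_j-\frac{r_j^2}{2\eta}}\nonumber\\
&\le\frac\eta2\,\Exp{(M+\|s_{j-1}\|)^2}\overset{\eqref{eq:indep}}{\le}2\eta M^2.\label{eq:step}
\end{align}
The case $j=1$, $\eta=\lam$ reads $t_1\le2\lam M^2$. Now let $j\ge2$ and $\eta=\lam(1-\beta)/\beta$. Since $\Gamma_j\ge\beta\Gamma_{j-1}+(1-\beta)\ell_j$ by \eqref{eq:model} and the prox term is nonnegative,
\[
\Gamma_j^\lam(z_j)\ge\beta\Gamma_{j-1}^\lam(z_j)+(1-\beta)\ell_j(z_j)
\overset{\eqref{eq:strong}}{\ge}\beta\Gamma_{j-1}^\lam(z_{j-1})+(1-\beta)\left[\ell_j(z_j)+\frac{r_j^2}{2\eta}\right].
\]
Subtracting this from the formula for $u_j$ in \eqref{eq:avg} and using \eqref{eq:step}, we get $t_j\le\beta t_{j-1}+(1-\beta)\,2\eta M^2$. As $I-1\ge I/2$, it follows that
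\[
t_I\le2\lam M^2\left(\beta^{I-1}+\frac{1-\beta}\beta\right)\overset{\eqref{eq:const}}{\le}12\lam M^2\tau.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
a) By \eqref{eq:avg}, $(z_I^a,u_I)$ is a convex combination of the pairs $(z_j,\Phi(z_j,\xi_j))$ with deterministic weights. The convexity of $\phi$ and \eqref{eq:indep} thus give $\Exp{\phi(z_I^a)}\le\Exp{u_I}$. Next, \eqref{eq:strong} with $j=I$ and $u=x_*$ yields
\[
\Exp{u_I}=t_I+\Exp{\Gamma_I^\lam(z_I)}\le t_I+\frac{d_0^2-\Exp{\|z_I-x_*\|^2}}{2\lam}+\Exp{\Gamma_I(x_*)}.
\]
Lemmas \ref{lem:bias} and \ref{lem:gap} now give \eqref{eq:main}, because $m\le I/2$ and \eqref{eq:const} imply
\[
\sqrt m\,\beta^{I-m}\le\sqrt{\frac I2}\cdot\frac{2}{I+1}\le\frac{\sqrt2}{\sqrt{I+1}}.
\]

b) Here $\lam=D/(2M\sqrt{22\tau})$, so
\[
12\lam M^2\tau+\frac{d_0^2}{2\lam}\le\left(\frac6{\sqrt{22}}+\sqrt{22}\right)MD\sqrt\tau\le6MD\sqrt\tau,
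\]
which gives the bound \eqref{eq:new}. Finally, \eqref{eq:LMZ} follows from $6\le2\sqrt{22}$, $\kappa\le\sqrt{|B|-1}$ and $\log(I+1)\ge1$.
\end{proof}

\section{The Multi-phase Method}\label{sec:multi}

This section shows that the multi-phase bound \cite[Theorem 4.2]{LMZ} also follows from Theorem~\ref{thm:main}. Starting from $x_0=z_0$, the M-Max1C method of \cite{LMZ} computes
\[
(x_l,y_l,w_l)=\text{S-Max1C}(\lam,I,B,x_{l-1}),\qquad l=1,\ldots,L,
\]
with fresh samples in each phase. It returns the arithmetic means $y_L^a$ of the $y_l$ and $w_L^a$ of the $w_l$.

\begin{theorem}\label{thm:multi}
Under the hypotheses of Theorem~\ref{thm:main}, if $\lam=D/(2M\sqrt{22L\tau})$ for some $D\ge d_0$, then
\[
\Exp{\phi(y_L^a)}-\phi_*\le\Exp{w_L^a}-\phi_*\le
\frac{6MD\sqrt{\log(I+1)}}{\sqrt{L(I+1)}}+\frac{\sqrt2\,\kappa\sigma}{\sqrt{I+1}}.
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:main} to phase $l$, conditionally on $x_{l-1}$ and with the same $x_*$ for all $l$. Take expectations and average over $l$. The first inequality follows from the convexity of $\phi$. In the second, the distance terms telescope to at most $d_0^2/(2\lam L)$, and $12\lam M^2\tau+d_0^2/(2\lam L)\le6MD\sqrt{\tau/L}$ as before.
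\end{proof}

\section{Concluding Remarks}\label{sec:conc}

The convergence theorem for S-Max1C follows from the one-cut recursion of \cite{LGM,LMZ} and one further observation: the averaging steps in the second half of the run damp the bias created in the first half. We close with two extensions, neither of which is needed above.

First, for $j\in B\setminus\{1\}$, the two lemmas use the update \eqref{eq:model} only through the convexity of $\Gamma_j$ and the inequalities
\[
\beta\Gamma_{j-1}+(1-\beta)\ell_j\le\Gamma_j\le\max\{\Gamma_{j-1},\ell_j\}.
\]
Both theorems therefore remain true with the classical update $\Gamma_j=\max\{\Gamma_{j-1},\ell_j\}$ at these iterations. In particular, one may keep every cut during the first half of the run.

Second, the bias is even smaller when $B$ is sparse. Let $p_j:=\max\{0,\Gamma_j(x_*)-\phi_*\}$ and $p_0:=0$, and let $e_j$ be as in the proof of Lemma~\ref{lem:bias}. Then $p_j^2\le p_{j-1}^2+e_j^2$ for $j\in B$, and $p_j^2\le\beta p_{j-1}^2+(1-\beta)e_j^2$ for $j\notin B$. By induction, $\Exp{p_j^2}\le\sigma^2\,|B\cap\{1,\ldots,j\}|$, so $\sqrt m$ can be replaced by $\sqrt{|B|}$ in Lemma~\ref{lem:bias}. The last term in \eqref{eq:main} and in Theorem~\ref{thm:multi} can thus be replaced by $2\kappa\sigma\sqrt{|B|}/(I+1)$.

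\appendix

\section{Technical Results}\label{app}

The lemma below only justifies taking expectations, a step that the proof in \cite{LMZ} requires as well. None of its estimates enters the bounds. It allows a random initial point so that it applies, by induction, to each phase of M-Max1C.

\begin{lemma}
Let $z_0\in\dom h$ be square integrable and independent of $(\xi_0,\ldots,\xi_I)$. Then, for $0\le j\le I$, the point $z_j$ is square integrable and $f(z_j)$ and $F(z_j,\xi_j)$ are integrable. So are $\phi(z_I^a)$ and, for $1\le j\le I$ and $u\in\{x_*,z_1,\ldots,z_I\}$, the variables $h(u)$, $\ell_j(u)$ and $\Gamma_j(u)$.
\end{lemma}

\begin{proof}
By (A3) and Tonelli's theorem, $G:=\max_{0\le j\le I}\|s_j\|$ is square integrable. Let $\rho_j:=\|z_j-x_*\|$. For $j\ge1$, \eqref{eq:model} shows that $\Gamma_j$ is the sum of $h$ and a $G$-Lipschitz function. Hence
\[
-M\rho_j\le h(z_j)-h(x_*)\le G\rho_j+\frac{\rho_0^2-\rho_j^2}{2\lam},
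\]
where the first inequality comes from $\phi(z_j)\ge\phi_*$ and \eqref{eq:lip}, and the second from \eqref{eq:strong} with $u=x_*$. It follows that $\rho_j\le\rho_0+2\lam(M+G)$, so $z_j$ is square integrable and $h(z_j)$ is integrable. The other claims follow from \eqref{eq:lip}, the definition of $\ell_j$, the Cauchy--Schwarz inequality, and the bounds
\begin{gather*}
|F(z_j,\xi_j)-F(x_*,\xi_j)|\le\big(G+\|s(x_*,\xi_j)\|\big)\rho_j,\\
|\Gamma_j(u)|\le\max_{i\le j}|\ell_i(u)|,\qquad
\phi_*\le\phi(z_I^a)\le\max_{1\le j\le I}\phi(z_j).\qedhere
\end{gather*}
\end{proof}

\end{document}
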